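# A SHORT EXISTENCE PROOF FOR THE SYSTEM OF GENERALIZED SET-VALUED EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

We give a short proof of the existence theorem of Peng (2006) for the system of generalized set-valued equilibrium problems, under his semicontinuity, diagonal quasiconvexity and coercivity conditions. The proof applies the Kakutani–Fan–Glicksberg theorem once, to an explicit finite average of one-coordinate replacements. It needs no selection theorem, maximal element theorem or limiting argument, and it removes Peng's countability and metrizability assumptions. The constraint mappings $T_i$ are assumed to have convex values. Peng's proof uses this condition although his statement omits it, and we show by an example that the statement is false without it.

## 1. Introduction

Fix a nonempty index set $I$ of any cardinality. For $i\in I$, let $Z_i$ be a real topological vector space, and let $E_i$ and $F_i$ be real locally convex Hausdorff spaces. Let $X_i\subset E_i$ be nonempty and convex, and let $Y_i\subset F_i$ be nonempty, compact and convex. Put $X=\prod_{i\in I}X_i$ and $Y=\prod_{i\in I}Y_i$. For $x\in X$ and $z\in X_i$, we write $(x^i,z)$ for the point obtained from $x$ by replacing $x_i$ with $z$. The symbols $\operatorname{int}$ and $\operatorname{Co}$ stand for interior and convex hull.

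The data are set-valued mappings
$$C_i:X\to 2^{Z_i},\qquad T_i:X\to 2^{Y_i},\qquad \Psi_i:X\times Y_i\times X_i\to 2^{Z_i},$$
where every $C_i(x)$ is a closed pointed convex cone with nonempty interior. Set
$$T(x)=\prod_{i\in I}T_i(x),\qquad M_i(x)=Z_i\setminus(-\operatorname{int}C_i(x)).$$
Peng's *system of generalized set-valued equilibrium problems* (SGSEP) [13] asks for $\bar x\in X$ and $\bar y\in T(\bar x)$ with
$$\Psi_i(\bar x,\bar y_i,z)\not\subset-\operatorname{int}C_i(\bar x),\qquad \forall i\in I,\ \forall z\in X_i. \tag{1.1}$$

Several earlier models have this form.

(i) When each $Y_i$ is a single point, (1.1) is the system studied by Ansari, Schaible and Yao [3]. Single-valued mappings and a fixed cone then give the system of vector equilibrium problems in [2].

(ii) The scalar case of (i) covers Nash equilibria and the systems of Ky Fan inequalities of Deguire, Tan and Yuan [5].

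(iii) When $I$ has one element, (1.1) is the problem of Fu and Wan [7].

Peng's proof of his existence theorem [13, Theorem 3.1] follows the method of Gale and Mas-Colell [8] and Yannelis and Prabhakar [15]. For each $i$, he takes the convex hull of the points $z$ that violate (1.1), and selects continuously from it on the open set where it is nonempty. Countability and metrizability serve to make that open set paracompact. The selections are extended to upper semicontinuous mappings, and Fan's fixed point theorem is applied to their product with $T$. A finite intersection argument then handles noncompact $X_i$.

A second route, taken in [3] for case (i), quotes a maximal element theorem. Such theorems are available for arbitrary index sets [5], but they already contain the main part of the argument. Theorems that treat open lower sections and upper semicontinuity together, by means of local selections, are surveyed in [10]. Lin [11] applies the Kakutani–Fan–Glicksberg theorem to a related system of quasivariational inequalities.

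Here all indices are handled at once by a single finite partition of unity on a compact set. The ideas have classical sources. Averaging over a finite partition of unity is Browder's device [4]. A mapping that moves each player toward profitable deviations goes back to Nash [12], and finite covers by such deviations are used by Reny [14]. The compact sets $D_i$ below are formed as in [13]. Our contribution is to combine these ideas into a direct proof for the (SGSEP).

The statement in [13] needs one correction. It asks only that $T_i$ have nonempty compact values, whereas its proof applies Fan's theorem to a mapping having $T$ as a factor, and so requires convex values. Example 3.2 shows that the printed statement is false. Theorem 3.1 proves it with convexity restored, and without countability or metrizability. Corollary 3.3 gives a weaker conclusion that holds under the hypotheses as printed.

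## 2. Basic definitions

*Definition 2.1.* A mapping $A:S\to2^Z$ between topological spaces is *upper semicontinuous* if $\{s\in S:A(s)\subset V\}$ is open whenever $V\subset Z$ is open.

*Definition 2.2* (see [13]). A mapping $\Phi:X\times X_i\to2^{Z_i}$ is *$C_i(x)$-0-partially diagonally quasiconvex* if, whenever $A\subset X_i$ is finite and $x\in X$ satisfies $x_i\in\operatorname{Co}A$, some $z\in A$ satisfies $\Phi(x,z)\not\subset-\operatorname{int}C_i(x)$.

We use Tychonoff's theorem and the existence of a continuous partition of unity subordinate to a finite open cover of a compact Hausdorff space. Beyond such basic topology, the main proof quotes only the following classical result, which is also used in [13].

**Theorem 2.3** (Kakutani–Fan–Glicksberg [6, 9]). *Let $S$ be a nonempty compact convex subset of a locally convex Hausdorff space. If $\Gamma:S\to2^S$ has a closed graph and nonempty convex values, then $s\in\Gamma(s)$ for some $s\in S$.*

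All the semicontinuity hypotheses enter through one observation.

**Lemma 2.4.** *Let $S$ be a topological space and $Z$ a topological vector space. Let $A,M:S\to2^Z$ be upper semicontinuous, where $A$ has compact values and $M$ has closed values. Then $\{s\in S:A(s)\cap M(s)=\emptyset\}$ is open.*

*Proof.* Suppose that $A(s)\cap M(s)=\emptyset$. Since $Z$ is regular, each point of $A(s)$ has an open neighborhood whose closure misses $M(s)$. Finitely many of these cover $A(s)$; call their union $V$. By upper semicontinuity, the inclusions $A(s)\subset V$ and $M(s)\subset Z\setminus\overline V$ persist near $s$. □

## 3. Existence results

**Theorem 3.1.** *In the setting of Section 1, suppose that* (i)–(iv) *hold for every $i\in I$, and that* (v) *holds.*

(i) *$M_i$ is upper semicontinuous.*

(ii) *For each $y_i\in Y_i$, the mapping $(x,z)\mapsto\Psi_i(x,y_i,z)$ is $C_i(x)$-0-partially diagonally quasiconvex.*

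(iii) *For each $z\in X_i$, the mapping $(x,y_i)\mapsto\Psi_i(x,y_i,z)$ is upper semicontinuous and has compact values.*

(iv) *$T_i$ is upper semicontinuous and has nonempty compact convex values.*

(v) *There are nonempty compact sets $K_i\subset X_i$ and compact convex sets $B_i\subset X_i$ $(i\in I)$ with the following property. If $x\in X$ lies outside $K=\prod_{i\in I}K_i$ and $y\in T(x)$, then $\Psi_i(x,y_i,z)\subset-\operatorname{int}C_i(x)$ for some $i\in I$ and some $z\in B_i$.*

*Then the (SGSEP) has a solution $(\bar x,\bar y)$ with $\bar x\in K$.*

*Proof.* For $i\in I$ and $z\in X_i$, define subsets of $X\times Y$ by
$$U_0=\bigcup_{i\in I}\{(x,y):y_i\notin T_i(x)\},\qquad U(i,z)=\{(x,y):\Psi_i(x,y_i,z)\cap M_i(x)=\emptyset\}.$$
They are open by (i), (iii), (iv) and Lemma 2.4; for $U_0$, apply the lemma to $\{y_i\}$ and $T_i(x)$. The solutions are exactly the points lying in none of these sets, and (v) places every solution in $K\times Y$. Suppose, for a contradiction, that these sets cover $X\times Y$.

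*Step 1: a finite cover.* Choose finitely many of the sets that cover the compact set $K\times Y$. For each $i$, let $A_i\subset X_i$ be a nonempty finite set containing every $z$ for which $U(i,z)$ was chosen. Put
$$D_i=\operatorname{Co}(A_i\cup B_i),\qquad D=\prod_{i\in I}D_i.$$
The convex hull of a finite set and a compact convex set is compact, so $D$ is a nonempty compact convex subset of $X$. Every $(x,y)\in D\times Y$ lies in $U_0$ or in some $U(i,z)$ with $z\in D_i$. This follows from the choice of the $A_i$ when $x\in K$, and from (v) when $x\notin K$. By compactness, $D\times Y$ has a finite cover
$$U_0,\ U(i_1,a_1),\ \dots,\ U(i_n,a_n),\qquad a_k\in D_{i_k}.$$

*Step 2: a fixed point.* Let $\beta_0,\dots,\beta_n$ be a continuous partition of unity on $D\times Y$ subordinate to this cover, and set
$$f(x,y)=\beta_0(x,y)\,x+\sum_{k=1}^n\beta_k(x,y)\,(x^{i_k},a_k). \tag{3.1}$$
This is a convex combination of points of $D$, so $f$ maps $D\times Y$ continuously into $D$. The mapping $(x,y)\mapsto\{f(x,y)\}\times T(x)$ on $D\times Y$ has nonempty convex values. Its graph is closed, because $f$ is continuous and $U_0$ is open. Theorem 2.3 gives $(x,y)$ with $x=f(x,y)$ and $y\in T(x)$.

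At this point $\beta_0(x,y)=0$, so for some $i\in I$ the set
$$J=\{k\ge1: i_k=i,\ \beta_k(x,y)>0\}$$
is nonempty. The $i$th coordinate of the equation $f(x,y)-x=0$ reads
$$\sum_{k\in J}\beta_k(x,y)\,(a_k-x_i)=0. \tag{3.2}$$
Hence $x_i\in\operatorname{Co}\{a_k:k\in J\}$. But for every $k\in J$ we have $(x,y)\in U(i,a_k)$, that is, $\Psi_i(x,y_i,a_k)\subset-\operatorname{int}C_i(x)$. This contradicts (ii). □

The next two statements concern the convexity condition in (iv). They are not needed for the proof above.

*Example 3.2.* Let $I$ have one element, and omit the index. Take $E=F=Z=\mathbb R$, $X=Y=K=B=[-1,1]$, $C(x)=[0,\infty)$, and
$$T(x)=\{y\in\{-1,1\}:xy\ge0\},\qquad \Psi(x,y,z)=\{y(z-x)\}.$$
Conditions (i) and (iii) are clear, and (v) is vacuous. If $x=\sum_j\alpha_jz_j$ is a convex combination, then $\sum_j\alpha_j\,y(z_j-x)=0$, so some $y(z_j-x)$ is nonnegative. This gives (ii). The mapping $T$ has nonempty values and a compact graph, so it is upper semicontinuous with compact values.

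Thus all the printed hypotheses of [13, Theorem 3.1] hold. However, for any $x\in X$ and $y\in T(x)$, the point $z=-y$ gives $y(z-x)=-1-xy<0$. The (SGSEP) therefore has no solution.

Convexity of the values can be dropped if $y_i$ is allowed to depend on $z$.

**Corollary 3.3.** *Assume* (i)–(iii) *of Theorem 3.1, and let each $T_i$ be upper semicontinuous with nonempty compact values. Assume* (v), *with $i$ and $z$ depending only on $x$. Then there is $\bar x\in K$ such that*
$$\forall i\in I,\ \forall z\in X_i,\ \exists y_i\in T_i(\bar x):\quad \Psi_i(\bar x,y_i,z)\not\subset-\operatorname{int}C_i(\bar x). \tag{3.3}$$

*Proof.* Put $\Phi_i(x,z)=\bigcup_{y_i\in T_i(x)}\Psi_i(x,y_i,z)$. For fixed $z$, this is the composition of $x\mapsto\{x\}\times T_i(x)$ with $\Psi_i(\cdot,\cdot,z)$. Products and compositions of upper semicontinuous compact-valued mappings are again upper semicontinuous and compact-valued [1, Chapter 17], so $\Phi_i$ satisfies (iii). To check (ii) for $\Phi_i$ at a point $x$, apply (ii) for $\Psi_i$ with any $y_i\in T_i(x)$. Condition (v) passes to the $\Phi_i$ because $i$ and $z$ do not depend on $y$. Theorem 3.1, applied to the $\Phi_i$ with each $Y_i$ replaced by a single point, gives (3.3). □

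*Remark 3.4.* Theorem 3.1 contains [13, Theorem 3.1] with convex-valued $T_i$, including its noncompact case. We read "$y_i\in X_i$" in condition (ii) of that theorem as the evident misprint for "$y_i\in Y_i$". Its coercivity condition implies our (v), whether it is required for every index or only for an index depending on $x$. Taking each $Y_i$ to be a single point gives [13, Corollary 3.4] without countability or metrizability.

*Remark 3.5.* Some fixed point principle is unavoidable, since the theorem contains Brouwer's. Let $g$ be a continuous self-map of a nonempty compact convex set $X\subset\mathbb R^m$. Take one index, a one-point $Y$, $C(x)=[0,\infty)$ and $\Psi(x,y,z)=\{\langle x-g(x),z-x\rangle\}$. Then (1.1) with $z=g(\bar x)$ gives $g(\bar x)=\bar x$.
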